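# Minimal Slowdown in Size-Aware LIFO Dispatching Systems with Heavy-Tailed Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson arrivals with a continuous, unbounded size distribution are dispatched to $m\ge2$ preemptive LIFO servers with fixed speeds. The dispatcher knows the job sizes and may use memory. We ask how fast the optimal mean sojourn time and mean slowdown grow as the load $\rho=1-\delta$ tends to one. For the slowdown, sizes are assumed to be bounded away from zero. There are three results. 1) Under two regularity conditions on the tail we find the exact order. For a Pareto tail with index $\alpha>2$ it is $\delta^{-(\alpha-2)/(\alpha-1)}\log(1/\delta)$, one logarithm above the mean sojourn time of a pooled SRPT server. 2) Whenever the variance is finite, at most two logarithms are lost against that benchmark. 3) For Pareto tails with $1<\alpha\le2$ the optimum is polylogarithmic in $1/\delta$. The upper bounds come from a policy that switches the roles of two servers on a hierarchy of time scales.

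## I. Introduction

A system of parallel queues can favor short jobs in two places, at the dispatcher and inside the servers. Under preemptive last-in-first-out (LIFO) scheduling, the servers do nothing of the kind. A single LIFO server has mean slowdown $1/(1-\rho)$ for every size distribution. When the sizes are heavy-tailed, the shortest-remaining-processing-time (SRPT) discipline has delays of a much smaller order.

Hyytiä, Aalto and Penttinen [1] derived size-aware dispatching policies for the slowdown criterion. In their simulations at high load, two or three LIFO servers outperformed one LIFO server of the same total capacity, and they asked how a given capacity should be divided. They also found that the scheduling discipline seemed to matter more than the dispatching policy.

These observations suggest a question: *how much of SRPT can a dispatcher recover by itself, if the servers are LIFO?*

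For the mean sojourn time and the usual heavy-tailed distributions with finite variance, we show that it recovers everything except an unavoidable factor $\log(1/(1-\rho))$. Two servers of any fixed speeds suffice, and further servers affect only the constant. If the sizes are bounded away from zero, the optimal mean slowdown has the same order. We also give an upper bound for general finite variance, and polylogarithmic bounds for Pareto tails with infinite variance.

Section II states the results and proves the lower bounds. Section III studies an auxiliary single server that keeps its jobs in two stacks, and Section IV turns it into a dispatching policy. Examples follow in Section V and conclusions in Section VI. The Appendix treats infinite variance.

### A. Related Work

The closest work is [1] and its predecessor [2], where state-independent policies are improved by one policy iteration step or by switching the roles of identical servers. Under a state-independent policy, some queue is an M/G/1-LIFO queue with load at least $\rho$. The mean number of jobs is then at least $\rho/(1-\rho)$. We know of no published bound of a smaller order for LIFO servers.

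For identical FIFO servers and finite variance, Xie, Grosof and Scully [3] show that the optimal mean sojourn time is asymptotic to a positive constant times $1/(1-\rho)$. There, dispatching cannot change the order. The guardrails of Grosof, Scully and Harchol-Balter [4] do match SRPT in heavy traffic, but they use SRPT in the servers. The growth rate of SRPT itself is due to Lin, Wierman and Zwart [5]. For certain tails, a single server attains this rate with two priority classes [6], [7].

We borrow several ideas. Role switching is from [1], [2], and the regulation of backlogs by dispatching is used in [3], [4]. Demoting the largest jobs creates slack for the others in [6], [7]. Moving blocks of geometrically growing sizes recalls the tape simulation of Hennie and Stearns [8]. Our counting arguments rest on the branching structure [9] and product form [10] of the LIFO queue, and the drift estimates are in the style of Hajek [11].

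## II. LIFO Dispatching System and Slowdown

There are $m\ge2$ preemptive-resume LIFO servers with speeds $\nu_i>0$, where $\sum_i\nu_i=1$. Let $\nu=\min_i\nu_i$. Jobs arrive at Poisson rate $\lambda$ to an initially empty system. Their sizes are i.i.d. copies of $X>0$, which has a continuous distribution, unbounded support and finite mean. Put
$$\rho=\lambda \mathrm E[X],\qquad \delta=1-\rho,\qquad L=\log(1/\delta).$$
A policy assigns each job irrevocably upon arrival. It may use the size of the job, the whole past, randomization, $\lambda$ and the law of $X$.

For a nonnegative process $Z$, write
$$\langle Z\rangle=\limsup_{t\to\infty}\frac1t\,\mathrm E\int_0^tZ(s)\,ds .$$
A job of original size $x$ incurs holding costs at rate $b(x)$, where $b$ is positive and bounded. Let $\mathcal N(t)$ be the set of jobs present and $N(t)$ their number. The cost rate of a policy is
$$r=\Big\langle\sum_{j\in\mathcal N}b(X_j)\Big\rangle ,$$
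and $r^*$ is its infimum over all policies. As in [1], $r/\lambda$ is the mean sojourn time for $b=1$ and the mean slowdown for $b(x)=1/x$. The latter is covered when $X$ is bounded away from zero.

Throughout, $\delta$ is sufficiently small. The constants $c,C>0$, and those implicit in $\asymp$, may depend on $b$, the speeds and the law of $X$, but not on $\lambda$.

### A. Main Results

Define
$$G(x)=\frac{\mathrm E[X;X>x]}{\mathrm E[X]},\qquad \xi(u)=\min\{x:G(x)=u\},\qquad R(x)=1+\log\frac1{G(x)} .$$
Thus the jobs larger than $\xi(u)$ bring a fraction $u$ of the load. We use two regularity conditions.

- **(A)** For some $\beta\in(0,1)$, $\xi(u)\le C(v/u)^\beta\xi(v)$ whenever $0<u\le v\le1/2$.
- **(B)** $R(x')/x'\le C\,R(x)/x$ whenever $0<x\le x'$.

Condition (A) implies finite variance, because $\mathrm E[X^2]=\mathrm E[X]\int_0^1\xi(u)\,du$.

**Theorem 1.** Under (A) and (B),
$$r^*\asymp\frac{\log(1/\delta)}{\delta\,\xi(\delta)} .$$

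For comparison, the mean sojourn time in a unit-speed M/G/1-SRPT queue is $\asymp1/(\delta\xi(\delta))$ if the tail of $X$ has upper Matuszewska index below $-2$ [5, Theorem 2].

**Theorem 2.** If $\mathrm E[X^2]<\infty$, then $r^*\le CL^2\,\mathrm E[N^{\rm SRPT}]$, where $N^{\rm SRPT}$ is the stationary number of jobs in that SRPT queue.

**Theorem 3.** If $\mathrm P\{X>x\}\asymp x^{-\alpha}$ as $x\to\infty$, with $1<\alpha\le2$, then
$$cL^2\le r^*\le CL^{2+4/(\alpha-1)} .$$

### B. Lower Bounds

A large job delays everything beneath it, and the dispatcher cannot often find a place where little lies beneath. In effect, a job of size $x$ costs at least a constant times $R(x)$.

**Proposition 1.** Under every dispatching policy,
$$\Big\langle\sum_{j\in\mathcal N}R(X_j)\Big\rangle\le C(1+r).$$

*Proof.* Under the size-biased law, $G(X)$ is uniform on $(0,1)$. Hence $\mathrm E[Xe^{R(X)/2}]<\infty$. By dominated convergence we can fix $K$ so that $g(x)=e^{R(x)/2-Kb(x)}$ satisfies $\mathrm E[Xg(X)]\le\nu \mathrm E[X]/2$.

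Let $\Pi_i(t)$ be the product of $g(X_j)$ over the jobs in queue $i$, equal to $1$ if the queue is empty. Whenever job $j$ is in service, its queue holds the same jobs as just after its arrival time $t_j$. It is in service for at most $X_j/\nu$ time units. Summing over all arrivals, wherever they are sent, gives
$$\int_0^t\Pi_i(s)\,ds\le t+\sum_{t_j\le t}\Pi_i(t_j-)\,g(X_j)X_j/\nu .$$
By the Poisson compensation formula, the sum has mean at most $\frac12\mathrm E\int_0^t\Pi_i$. This is finite, since $\mathrm E[g(X)]<\infty$ and $\Pi_i(s)\le\prod_{t_j\le t}\max\{1,g(X_j)\}$. Therefore $\langle\Pi_i\rangle\le2$. Now use $\log\Pi_i\le\Pi_i$ and sum over $i$. ∎

Let $U_x(t)$ be the backlog of a unit-speed queue fed only by the jobs of size at most $x$. In any system of total capacity one, the remaining work of these jobs is at least $U_x(t)$. Together with the Pollaczek–Khinchin formula, this gives
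$$\sum_{j\in\mathcal N(t):\,X_j\le x}X_j\ge U_x(t),\qquad \langle U_x\rangle=\frac{\lambda \mathrm E[X^2;X\le x]}{2(\delta+\rho G(x))},\tag{1}$$
where the average is a true limit.

**Corollary 1.** The lower bounds in Theorems 1 and 3 hold.

*Proof.* For Theorem 1, take $x=\xi(\delta)$. By (B) and (1), $\sum_jR(X_j)\ge cR(x)U_x/x$, and $\langle U_x\rangle\ge c/\delta$. Proposition 1 gives $1+r\ge cL/(\delta\xi(\delta))$. The right side tends to infinity by (A).

For Theorem 3, let $z_k=\xi(2^{-k})\asymp2^{k/(\alpha-1)}$ for $k\ge1$. For any $x>0$, the first $k$ with $z_k\ge x$ is at most $CR(x)$. Hence $\sum_{k:z_k\ge x}k/z_k\le CR(x)/x$, and (1) gives
$$\sum_{j\in\mathcal N}R(X_j)\ge c\sum_kkU_{z_k}/z_k .$$
If $2^{-k}\ge\delta$, then $\langle U_{z_k}\rangle\ge c2^kz_k^{2-\alpha}\ge cz_k$. Summing over these $k$ gives $1+r\ge cL^2$. ∎

## III. M/G/1 Queue with Two Stacks

In this section a single unit-speed server keeps its jobs in two stacks. An arrival is put on top of either stack, and either top job may be served. The aim is to hold most of the backlog in a few large jobs.

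Let $x_0=0$ and $x_k=\xi(\nu2^{-k-1})$ for $k\ge1$. Let $J$ be the least integer with $G(x_{J+1})\le\delta$, and put $y=x_{J+1}$. Then $2^J\asymp1/\delta$ and $\delta/2<G(y)\le\delta$. For $1\le k\le J$, *class $k$* consists of the sizes in $(x_k,x_{k+1}]$. Its load is
$$\varepsilon_k=\rho\nu2^{-k-2}.$$
Jobs larger than $y$ are *giants*. We delete them from the input until Section III-D.

### A. Nested Role Switching

The basic operation is a *transfer* of level $k$. One stack is drained while the class $k$ arrivals are collected on the other. The stacks then switch roles and the step is repeated. The work thus returns to its original stack, but it now consists of class $k$ jobs. The small jobs that accumulate meanwhile are handled by transfers of lower levels.

Formally, every job has a *label* in $\{0,\dots,J\}$. Let $Z_k$ be the remaining work with labels below $k$, so that $Z_{J+1}$ is the total work. Fix thresholds $w_1\le\dots\le w_{J+1}$ with $w_k\ge x_k$.

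At any time, some transfers with distinct levels are running. Each has a *source* stack and a *target* stack, and is in phase 1 or 2. The lowest one is *current*. A formal transfer of level $J+1$, with source 1 and target 2, runs forever.

**Definition 1 (NRS discipline).** Let $i$ be the current level.

1. The top job of the current source is served. When the remaining size of a job with label $\ell\ge1$ drops to $x_\ell$, its label decreases by one.
2. If $i\le J$, an arrival of class $i$ is put on the current target, with label $i-1$ in phase 1 and label $i$ in phase 2. Any other arrival is put on the current source with label 0.
3. If $i\le J$ and the current source has no label below $i$, the phase ends. After phase 1, source and target are exchanged and phase 2 begins. After phase 2, the transfer terminates.
4. If $Z_k\ge2w_k$ for some $k<i$, a transfer of the largest such level $k$ starts in phase 1, with the current source and target.

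Rules 3 and 4 are applied instantly until neither applies. The next rule is optional and is switched on only in the Appendix.

5. Suppose that Rule 2 would give label 0 to an arrival with size in $(2w_k,2w_{k+1}]$, where $1\le k\le J$. This job is called *$k$-bulky*. It is instead put, with label $k-1$, on the source of the lowest running transfer of level at least $k$. All smaller labels in that stack are raised to $k-1$, and the jobs concerned become *marked*.

**Lemma 1.** With or without Rule 5, the following hold.

- (i) Labels are nonincreasing from the bottom to the top of each stack. An unmarked job with label $\ell$ has remaining size at least $x_\ell$.
- (ii) The server is work conserving, and the served label is below the current level. If $Z_k>0$, the served label is below $k$.
- (iii) When a transfer of level $k$ terminates, $Z_k=0$.

*Proof.* We prove (i) by induction over events, together with the following invariant. Let $i$ be a running level, and let $i'$ be the next lower running level, or 0 if there is none. *All jobs with labels in $[i',i)$ are on the source of transfer $i$. The only exceptions are, during its phase 1, the jobs with label $i-1$ that it has put on its target.*

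Rule 1 and arrivals with label 0 affect only the top of the current source, and preserve both claims. By the invariant, the current target has only labels at least $i-1$ in phase 1, and at least $i$ in phase 2. So collecting a job preserves the order. In phase 2 the target is the source of the next higher transfer, which is where label $i$ belongs. Rule 5 restores the order explicitly, and it creates the label $k-1$ only on the stack that the invariant prescribes.

When a level $k<i$ starts, the current target has no label below $i-1$, and hence none below $k$. When phase 1 ends, the new target has no label below $i$. When phase 2 ends, neither stack has one. This completes the induction and proves (iii).

Rule 3 and (i) show that a label below the current level $i$ is served when $i\le J$. When $i=J+1$, all jobs are on stack 1. Finally, if $k<i$, the labels below $k$ lie on top of the current source. This proves (ii). ∎

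### B. Backlog at Each Level

Consider an adapted process $\Theta\ge0$ with $\Theta(0)=0$. Suppose that it decreases continuously at rate $d(t)\ge0$ and may also jump down. Suppose also that it jumps up only at arrivals, by at most a bounded predictable amount $h(t,x)\ge0$ for size $x$. We call $\lambda \mathrm E[h(t,X)]-d(t)$ its *drift bound*, where the expectation is over $X$ only.

**Lemma 2.** Let $\theta\ge0$. Suppose that the drift bound is at most $-1/2$ whenever $\Theta>\theta$, and that $\lambda \mathrm E[h(t,X)^2]\le B$ always. Then $\langle\Theta\rangle\le\theta+B$. If also $h\le B$, then $\langle e^{(\Theta-\theta)^+/(4B)}\rangle\le2$.

*Proof.* Let $z=(\Theta-\theta)^+$. By Taylor's formula, $z^2$ grows at a conditional mean rate of at most $B-z$. For the second claim, let $\kappa=1/(4B)$. Then $e^{\kappa z}-1-\kappa z$ grows at a conditional mean rate of at most
$$-\tfrac\kappa2(e^{\kappa z}-1)+\tfrac{\kappa^2}2Be^{\kappa(z+B)}\le\tfrac\kappa2\big(1-\tfrac12e^{\kappa z}\big).$$
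Both processes are nonnegative and start at zero. Integrating over time proves the claims. ∎

Put $s_k=\lambda \mathrm E[X^2]$ if Rule 5 is off, and $s_k=\lambda \mathrm E[X^2;X\le2w_{k+1}]$ if it is on.

**Proposition 2.** If
$$\sum_{k=1}^J\frac{s_k}{\varepsilon_kw_k}\le\frac18,\tag{2}$$
then $\langle Z_k\rangle\le42w_k$ for $1\le k\le J$.

*Proof.* We define a potential $v_k$ that accounts for the time owed to transfers of level $k$. Let $\psi_k(z)$ equal $0$ on $[0,w_k]$, $(z-w_k)^2/w_k$ on $[w_k,2w_k]$, and $2z-3w_k$ beyond. During phase 1 of transfer $k$, let $P_k$ be the work with label $k-1$ on its target. Set
$$\varepsilon_kv_k=\begin{cases}4\psi_k(Z_k),&\text{if transfer $k$ is not running},\\ 2Z_k-P_k,&\text{in its phase 1},\\ Z_k,&\text{in its phase 2}.\end{cases}$$

*Changes of phase or label do not increase $v_k$.* At the start of the transfer $Z_k\ge2w_k$, so $4\psi_k(Z_k)\ge2Z_k$. At the end of phase 1 we have $P_k=Z_k$, and at termination $Z_k=0$. Raising labels cannot increase $v_k$. Lowering a label matters only when it goes from $k$ to $k-1$. By Lemma 1(ii), transfer $k$ is then not running, and $Z_k$ jumps from 0 to $x_k\le w_k$. So $v_k$ stays zero.

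*Jumps.* An arrival of size $x$ increases $v_k$ by at most $8x/\varepsilon_k$. With Rule 5 on, an arrival larger than $2w_{k+1}$ gets a label of at least $k$, and does not increase $v_k$ at all.

*Drift.* By Lemma 1(ii), $Z_k$ is served at rate one whenever it is positive, and the work in $P_k$ is not served. Work arrives at a rate below one. There are three cases.

- If transfer $k$ is not running, the drift bound of $v_k$ is at most $4s_k/(\varepsilon_kw_k)$. Indeed, $\psi_k(z+x)-\psi_k(z)\le\psi_k'(z)x+x^2/w_k$.
- If it is running but not current, the drift bound is at most 0.
- If it is current, a class $k$ arrival of size $x$ adds $x/\varepsilon_k$ less than the bound used in the previous case. The drift bound is then at most $-1$.

Let $\Theta_k=v_1+\dots+v_k$. By (2),
$$\text{$\Theta_k$ has drift bound at most $-1/2$ while the current level is at most $k$.}\tag{3}$$
At all other times, Rule 4 gives $Z_i<2w_i$ for every $i\le k$. Since $\sum_{i\le k}1/\varepsilon_i\le2/\varepsilon_k$, we then have $\Theta_k\le\theta_k:=8w_k/\varepsilon_k$.

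The jump bound of $\Theta_k$ satisfies $h\le16x/\varepsilon_k$ and $\lambda \mathrm E[h^2]\le256s_k/\varepsilon_k^2\le4\theta_k$. Lemma 2 gives $\langle\Theta_k\rangle\le40w_k/\varepsilon_k$. In each case of the definition of $v_k$ we have $Z_k\le2w_k+\varepsilon_kv_k$, and the claim follows. ∎

### C. Covering Number

The *base* of a job is the amount of work beneath it, which stays constant while the job is present. Let $M$ be the least number of unit intervals that cover the bases in a stack, summed over the two stacks. This quantity will control the dispatching system.

By Lemma 1(i), the jobs with label 0 need at most $Z_1+2$ intervals. There are at most $Z_{k+1}/x_k$ unmarked jobs with label $k\ge1$, and $Z_{J+1}=U_y$. Let $M'$ be the covering number of the marked jobs. Under (2) we obtain
$$\langle M\rangle\le2+42w_1+42\sum_{k=1}^{J-1}\frac{w_{k+1}}{x_k}+\frac{\langle U_y\rangle}{x_J}+\langle M'\rangle.\tag{4}$$

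We also have $M\le U_y+2$. The stationary $U_y$ is a geometric sum, with parameter at most $\rho$, of terms bounded by $y$. Hence
$$\langle M^2\rangle^{1/2}\le2+2y/\delta.\tag{5}$$

**Corollary 2.** If $\mathrm E[X^2]<\infty$, the thresholds can be chosen so that $\langle M\rangle\le CL\sum_{k=1}^J2^k/x_k$. Under (A), they can be chosen so that $\langle M\rangle\le C/(\delta\xi(\delta))$.

*Proof.* Rule 5 is off, so $M'=0$. Finite variance gives $\langle U_y\rangle\le C2^J$, and Markov's inequality gives $x_k\le C2^k$.

For the first claim, take $w_k=KJ2^k$. For a large constant $K$, both $w_k\ge x_k$ and (2) hold, and (4) gives the bound.

For the second, let $\zeta=(1-\beta)/2$ and take $w_k=K2^{k+\zeta(J-k)}$. The sum in (2) is at most $C/K$, so a large $K$ again suffices. By (A), $x_J\le C2^{\beta(J-k)}x_k$, and hence
$$w_{k+1}/x_k\le C2^{-\zeta(J-k)}\,2^J/x_J .$$
Since $x_1$ is a constant, the case $k=1$ also bounds $2+42w_1$. Thus $\langle M\rangle\le C2^J/x_J$. Finally, $\xi(\delta)\le Cx_J$ by (A). ∎

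### D. Giant Jobs

We now restore the giants. When a giant arrives, all present jobs and transfers are frozen. The giant is put on stack 1, and a fresh copy of the discipline starts above the contents of both stacks. The giant is served whenever this copy is empty. When the giant departs, the previous copy resumes. Later giants are treated recursively. Let $\bar M$ be the covering number of this full system.

**Lemma 3.** $\langle\bar M\rangle\le2(1+\langle M\rangle)$ and $\langle\bar M^2\rangle^{1/2}\le Cy/\delta$.

*Proof.* The systems are work conserving and regenerate when empty, so long-run distributions exist. Let $\mu$ be that of the system without giants. With $n$ giants present, number the copies $0,\dots,n$ from the bottom.

In its own running time, copy 0 is the system without giants. It is interrupted by an independent Poisson process. A giant of size $x$ freezes it for a busy period of mean $x/\delta$, independent of its state. So copy 0 has long-run distribution $\mu$ in real time too, and giants are present for a fraction of time
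$$q=\frac{\rho G(y)}{\delta+\rho G(y)}\le\frac12 .$$

Now concatenate the periods in which a giant is present. In each of them, the part above the lowest giant starts and ends empty, at stopping times. The concatenated process therefore has the law of the full system. By induction, copy $l$ exists for a fraction $q^l$ of the time, and has distribution $\mu$ during that time.

Let $M_l$ be the covering number of copy $l$. Then $\bar M\le\sum_{l=0}^n(1+M_l)$. Taking averages proves the first claim. Minkowski's inequality and (5) prove the second. ∎

## IV. Dispatching Problem

The dispatcher simulates the full two-stack system on the actual arrivals. We call the simulated system *virtual*. Let $V_i(t)$ be the work in stack $i$, with $V_i=0$ for $i\ge3$. Let $V=V_1+V_2$, and let $I(t)$ be the cumulative virtual idle time.

Put $\pi_i=\nu/4$ for $i\ge2$ and $\pi_1=1-(m-1)\nu/4$. Define
$$H_i(t)=V_i(t)-\pi_iI(t),\qquad Y_i(t)=(\text{work sent to server $i$ by time $t$})-\nu_it,$$
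and $D_i=Y_i-H_i$. Both $\sum_iH_i$ and $\sum_iY_i$ equal the total input minus $t$. Hence $\sum_iD_i=0$.

**Definition 2 (NRS dispatching policy).** A job larger than $x_1$ is sent to the server with the same index as its virtual stack. Any other job is sent to a server with the smallest $D_i$.

### A. Tracking the Virtual System

**Lemma 4.** There is a constant $K$ such that, for all $t$ and all $a\ge2$, with probability at least $1-C/a$,
$$|D_i(u)|,\ |D_i(u-)|\le K\log a\quad\text{for all $i$ and all }u\in[(t-2a)^+,t].\tag{6}$$

*Proof.* Jobs larger than $x_1$ do not change any $D_i$. The other jobs, which we call small, have load $\rho(1-\nu/4)\ge1-\nu/2$. In the virtual system they always join the current source. This is the stack being served, or stack 1 if the system is idle.

Suppose that $D_i>0$. Then $D_i$ is not the minimum, so server $i$ receives no small jobs. If $i$ is the current source, $D_i$ has mean rate of change at most $-\nu_i+1-(1-\nu/2)\le-\nu/2$. Otherwise its rate of change is at most $-\nu_i+\nu/4$.

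The jumps of $D_i$ are bounded by $x_1$. For a small constant $\kappa>0$, the process $e^{\kappa D_i}$ therefore has conditional mean rate of change at most $C-(\kappa\nu/4)e^{\kappa D_i}$ in every state. It follows that $\sup_t\mathrm E[e^{\kappa D_i(t)}]\le C$.

Upward jumps of $D_i$ end at or below $x_1$, and between jumps $D_i$ increases at rate at most one. So $D_i\le\max\{D_i(n),x_1\}+1$ on $[n,n+1]$. Also $|D_i|\le m\max_jD_j$. A union bound over the servers and $O(a)$ integers $n$ proves the lemma. ∎

A job sent to server $i$ at time $s$ is present at time $t$ exactly when $Y_i(u)>Y_i(s-)$ for all $u\in[s,t]$. Call $Y_i(s-)$ its *real base*.

**Lemma 5.** There is a constant $K'$ such that, for all $t$ and all $a\ge2$, the following holds with probability at least $1-C/a$. In each queue at time $t$, no interval of length $\ell=1+2K\log a$ contains more than $K'\log a$ real bases of jobs that arrived after $t-2a$.

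*Proof.* Of two adjacent jobs in a queue, the upper one preempted the lower one. Their real bases differ by the remaining size of the lower one at that moment. So $n+1$ bases in the interval give a chain $j_0,\dots,j_n$ with the following properties. Job $j_0$ arrived in $(t-2a,t]$, each later job preempted its predecessor, and the remaining sizes at these preemptions satisfy $u_0+\dots+u_{n-1}\le\ell$.

The remaining size of a job passes through each value at most once during its service, at speed at least $\nu$. Given the past at its arrival, the mean number of jobs that preempt it at a remaining size in $du$ is thus at most $(\lambda/\nu)\,du$. By iteration, the mean number of chains is at most
$$2\lambda a\,\frac{(\lambda\ell/\nu)^n}{n!}\le2\lambda a\Big(\frac{e\lambda\ell}{\nu n}\Big)^n .$$
For $n=\lfloor K'\log a\rfloor$ and large $K'$, this is at most $C/a$. ∎

**Proposition 3.** If $\mathrm E[X^{1+\eta}]<\infty$ for some $\eta\in(0,1]$, then the NRS dispatching policy satisfies
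$$\langle N\rangle\le CL\,(1+\langle M\rangle).$$

*Proof.* Fix $t$. Call $a\in\{2,4,8,\dots\}$ *good* if the events of Lemmas 4 and 5 hold and, in case $a<t$,
$$I(t)-I(t-a)>(8K/\nu)\log a.\tag{7}$$
Let $a^*$ be the least $a$ from which on all powers of two are good.

*Tail of $a^*$.* Let $\delta^{-2}\le a<t$. Then (7) holds if $V(t-a)\le\delta a/3$ and the input during $(t-a,t]$ is at most $(\rho+\delta/3)a$. Indeed, the idle time is then at least $\delta a/3\ge\sqrt a/3$.

The backlog $V(t-a)$ is stochastically below the stationary M/G/1 backlog. The latter is a sum of a geometric number, with mean $\rho/\delta$, of residual sizes with finite $\eta$th moment. So $\mathrm E[V(t-a)^\eta]\le C/\delta$.

For independent centered variables $W_n$ and $1\le p\le2$, we have $\mathrm E|\sum_n W_n|^p\le2\sum_n \mathrm E|W_n|^p$ [12]. The centered input therefore has $(1+\eta)$th absolute moment at most $Ca$. Markov's inequality, Lemmas 4 and 5, and a geometric sum now give, uniformly in $t$,
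$$\mathrm P\{a^*>a\}\le C\delta^{-2}a^{-\eta}\qquad\text{for all }a\ge\delta^{-2}.\tag{8}$$

*There are no old jobs.* Let $a<t$ be good, and consider a job sent to server $i$ at time $s\in(t-2a,t-a]$. Let $u$ be the supremum of the virtual idle instants up to $t$. Then $u>s$ and $H_i(u-)=-\pi_iI(t)$. By (6), (7) and $\pi_i\ge\nu/4$,
$$Y_i(u-)\le-\pi_iI(t)+K\log a<-\pi_iI(s)-K\log a\le Y_i(s-).$$
So the job has left. Consequently, every job present at time $t$ has age below $a^*$.

*Real bases are close to virtual ones.* Consider a job in queue $i$ at time $t$ that arrived at time $s$. Its real base is the infimum of $Y_i$ over $[s,t]$, left limits included. By (6), it is within $K\log a^*$ of the corresponding infimum $h$ of $H_i$.

If $I(s)=I(t)$, then $h+\pi_iI(t)$ is the work left in virtual stack $i$ from arrivals before $s$. If $I(s)<I(t)$, then $h+\pi_iI(t)=0$. In both cases $h+\pi_iI(t)$ equals either $V_i(t)$ or the base of a job in virtual stack $i$ at time $t$.

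Over all queues, the real bases are therefore covered by $\bar M(t)+m$ intervals of length $1+2K\log a^*$. Since $a^*$ is good,
$$N(t)\le K'(\bar M(t)+m)\log a^* .$$

*Averaging.* Let $a_0=\delta^{-K''}$ with $K''\ge2$. By (8), $\mathrm E[(\log^+(a^*/a_0))^2]\le C\delta^{\eta K''-2}$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\langle N\rangle\le CK''L\,(1+\langle M\rangle)+C(y/\delta)\,\delta^{\eta K''/2-1}.$$
Since $G(y)>\delta/2$, Markov's inequality gives $y\le C\delta^{-1/\eta}$. The last term is thus bounded when $K''$ is a large constant. ∎

### B. Proofs of Theorems 1 and 2

As $b$ is bounded, $r\le C\langle N\rangle$. Theorem 1 follows from Corollary 1, Corollary 2 and Proposition 3.

For Theorem 2, apply (1) to the SRPT queue. It yields
$$N^{\rm SRPT}\ge\sum_{k=1}^{J-1}\Big(\frac1{x_k}-\frac1{x_{k+1}}\Big)U_{x_k}+\frac{U_{x_J}}{x_J},$$
because the coefficients with $x_k\ge x$ add up to at most $1/x$. We have $\langle U_{x_k}\rangle\ge c2^k$ for $k\le J$. Summation by parts gives $\mathrm E[N^{\rm SRPT}]\ge c\sum_{k=1}^J2^k/x_k$. Corollary 2 and Proposition 3 complete the proof. ∎

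## V. Examples

The first three families in Table I satisfy (A) and (B), as their expressions for $\xi$ and $R$ show. The orders do not change if $X$ is conditioned to exceed a positive constant. In that case the last column also gives the optimal mean slowdown.

**Table I.** Orders of growth, with $L=\log(1/\delta)$. The SRPT column is from [5]. A single LIFO server has order $1/\delta$ in every row.

| Tail | $\xi(\delta)$ | $R(x)$ | SRPT sojourn time | Optimal LIFO dispatching |
|---|---|---|---|---|
| $e^{-x^\kappa}$, $0<\kappa\le1$ | $L^{1/\kappa}$ | $1+x^\kappa$ | $\delta^{-1}L^{-1/\kappa}$ | $\delta^{-1}L^{1-1/\kappa}$ |
| lognormal, log-variance $\sigma^2$ | $e^{\sigma\sqrt{2L}}$ | $\log^2(2+x)$ | $\delta^{-1}e^{-\sigma\sqrt{2L}}$ | $\delta^{-1}e^{-\sigma\sqrt{2L}}L$ |
| $x^{-\alpha}$, $\alpha>2$ | $\delta^{-1/(\alpha-1)}$ | $\log(2+x)$ | $\delta^{-\frac{\alpha-2}{\alpha-1}}$ | $\delta^{-\frac{\alpha-2}{\alpha-1}}L$ |
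| $x^{-\alpha}$, $1<\alpha<2$ | $\delta^{-1/(\alpha-1)}$ | $\log(2+x)$ | $L$ | between $L^2$ and $L^{2+\frac4{\alpha-1}}$ |

The optimal LIFO slowdown follows the *sojourn time* of SRPT, and it can be far above the slowdown of SRPT. The Schrage–Miller formula [13] bounds the mean SRPT sojourn time of a job of size $x$ by
$$\frac{\lambda \mathrm E[X^2]}{2G(x)^2}+\frac{x}{G(x)} .$$
For Pareto sizes with $2<\alpha<3$, the mean slowdown of SRPT therefore stays bounded as $\rho\to1$. By Theorem 1, it grows polynomially under every LIFO dispatching policy. For these sizes, dispatching can nearly replace scheduling under the sojourn time criterion, but not under the slowdown criterion.

## VI. Conclusions

A dispatcher can use two LIFO servers to keep the backlog in large jobs, although it never moves a job. Under (A) and (B) this gives the optimal order of the mean sojourn time, and also of the mean slowdown when sizes are bounded away from zero. For the constellation question of [1], Theorem 1 shows that the whole gain in order comes from the second server.

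The results concern fixed speeds and loads close to one, and the constants have not been optimized. The correct power of the logarithm for infinite variance remains open, as does the best constellation when the speeds may depend on the load.

## Appendix: Upper Bound for Infinite Variance

Assume that $\mathrm P\{X>x\}\asymp x^{-\alpha}$ with $1<\alpha\le2$. We switch on Rule 5, which stops a very large job from being converted into many small ones. Let $p=4/(\alpha-1)$ and $w_k=J^px_k$. The upper bound in Theorem 3 follows from Proposition 3 and the next result.

**Proposition 4.** With these choices, the two-stack system without giants satisfies $\langle M\rangle\le CJ^{p+1}$.

*Proof.* We have $x_k\asymp2^{k/(\alpha-1)}$ and $\varepsilon_k\asymp x_k^{1-\alpha}$. Hence
$$w_{k+1}\le Cw_k,\qquad w_k^{1-\alpha}/\varepsilon_k\le CJ^{-4},\qquad s_k\le CJw_k^{2-\alpha},$$
where the factor $J$ covers the case $\alpha=2$. The sum in (2) is at most $CJ^{-2}$, so (2) holds for small $\delta$. Also $\langle U_y\rangle\le CJy^{2-\alpha}/\delta\le CJx_J$. By (4),
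$$\langle M\rangle\le CJ^{p+1}+\langle M'\rangle.\tag{9}$$

*Lifetime of the marks.* For a $k$-bulky arrival at time $s$, let $\tau\ge s$ be the first time at which the current level exceeds $k$, after Rules 3 and 4 have been applied. Consider a marked job present at time $t$ whose label was last raised by this arrival. Its label is below $k$ throughout $[s,t]$. We claim that $t<\tau$.

Suppose that $\tau\le t$. By Lemma 1(iii), no transfer of level $k$ terminates during $[s,\tau]$. None is running at $\tau$, so none runs during $[s,\tau]$. On $[s,\tau)$ the current level is thus below $k$, and only labels below $k-1$ are served. The bulky job is therefore unserved at $\tau$. It lies above the marked job, so its label is below $k$. Hence $Z_k(\tau)>2w_k$, which contradicts Rule 4.

Bases do not move, so the jobs raised at time $s$ are covered by $M(s-)$ unit intervals. It follows that
$$M'(t)\le\sum_{\text{bulky arrivals }s\le t}M(s-)\,\mathbf 1\{t<\tau\}.$$

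*Mean contribution.* Let $B_k=32w_{k+1}/\varepsilon_k$. By the proof of Proposition 2, $B_k$ bounds $\theta_k$, the upward jumps of $\Theta_k$, and $\lambda \mathrm E[h^2]$. By (3) and optional stopping, the conditional mean of $\tau-s$ is at most $2(\Theta_k(s-)+B_k)$.

The $k$-bulky jobs arrive at rate at most $Cw_k^{-\alpha}$, and $w_k^{-\alpha}B_k\le CJ^{-4}$. The compensation formula gives
$$\langle M'\rangle\le CJ^{-4}\sum_{k=1}^J\big\langle M\,(1+\Theta_k/B_k)\big\rangle .$$
The second part of Lemma 2 gives $\langle e^{\Theta_k/(4B_k)}\rangle\le C$. Therefore
$$\big\langle\big((1+\Theta_k/B_k-J^2)^+\big)^2\big\rangle^{1/2}\le Ce^{-cJ^2}.$$
By (5), $\langle M^2\rangle^{1/2}\le e^{CJ}$. The Cauchy–Schwarz inequality now bounds each term of the sum by $J^2\langle M\rangle+C$. Thus
$$\langle M'\rangle\le C\langle M\rangle/J+C .$$
Since $\langle M\rangle$ is finite by (5), substituting this into (9) proves the claim for small $\delta$. ∎
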